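# Robust Consensus from Sampled Edge States on Switching Digraphs: Exact Threshold and Optimal Gain under a Matrix Lipschitz Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study leaderless consensus of $N\ge3$ agents with common unknown Lipschitz dynamics and bounded disturbances. The directed network switches in an unknown way and may be disconnected at every instant. The agents share a clock and receive only sampled relative states and messages from their current neighbors. Suppose that the links have no delay, that any two agents have a common ancestor in each window of length $\Delta$, and that the dynamics has a nonnegative Lipschitz matrix $M$ with spectral radius $\rho(M)$. We prove that a deterministic protocol achieving robust consensus for all such dynamics and networks exists if and only if $\rho(M)\Delta<\ln2$. We also find the infimum of the achievable disturbance gains in closed form. Under a Euclidean Lipschitz constant $\eta$, a second protocol tolerates delays within the windows and works in every dimension when $\eta\Delta\le1/7$, which is within a factor five of the best possible. For digraphs whose union over each period $T$ has a spanning tree, the critical value of $\rho(M)T$ lies between $\ln2/(N-1)$ and $\ln2/(N-2)$. Robust consensus on a fixed digraph, obtained by Zeng, Wang and Zheng, follows for every Lipschitz constant, with a neighbor-only protocol and an explicit linear gain.

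## 1. Introduction

When agents have unstable or chaotic dynamics, their disagreement grows whenever information fails to circulate, and disturbances keep creating new disagreement. This paper asks how much instability a switching directed network can tolerate and how small the remaining error can be made.

Zeng, Wang and Zheng [1] considered Lipschitz agents with bounded disturbances on a fixed quasi-strongly connected digraph. Their main theorem gives robust consensus, meaning that the asymptotic disagreement is bounded by some class $\mathcal K$ function of the disturbance size. Their controller applies the pseudoinverse of an incidence matrix to edge inputs. It therefore uses the graph, the disturbance bound, and continuously measured edge states from the whole network. Switching topologies and delays are left there as future work.

Other results relax these requirements in several ways. Cao and Ren [2] obtain finite-time consensus under unknown nonlinear dynamics when the switching digraph always has a spanning tree, and adaptive gains remove the need for global information in [3, 4]. For networks that are only jointly connected, Shi and Johansson [5] characterize robust consensus of single integrators. The recent papers [7, 8] treat unstable agents that follow a designated leader.

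The closest leaderless result known to us is that of Yang, Meng, Shi, Hong and Johansson [6, Theorem 4]. They synchronize undisturbed Lipschitz agents by diffusive coupling when the union graph over every interval of length $T$ is strongly connected. For any coupling weights, the constants in their proof require
$$\eta T<\frac{(2N-2)^{-(N-1)}}{N-1}.\tag{1}$$

Sharp rates are known in distributed computing, where agents hold stored numbers with no dynamics. Charron-Bost, Függer and Nowak [9, 10] showed that the midpoint rule halves the disagreement when any two agents hear a common agent, and that it can be amortized over several rounds. Függer, Nowak and Schwarz [11] proved that the factor $1/2$ is optimal. Centers of smallest enclosing balls give dimension-free rates [12, 13]. We use all these ideas. The new difficulty is that an unknown vector field and unknown disturbances act between transmissions, so a received value becomes outdated in a way that its holder cannot compute.

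The paper makes three contributions.

1. For $N\ge3$, delay-free links and a Lipschitz matrix $M$, we solve the worst-case problem over networks with common ancestors in each window of length $\Delta$ (Theorem 1). Robust consensus is achievable exactly when $\rho(M)\Delta<\ln2$, and the optimal gain is
$$(2I+e^{M\Delta})(2I-e^{M\Delta})^{-1}\int_0^\Delta 2e^{M\tau}\mathbf 1\,d\tau .$$
The lower bound covers all deterministic protocols based on relative states, even those that know the dynamics. The protocol approaching it knows neither the dynamics, nor the graph, nor the disturbance bound.
2. Under the Euclidean Lipschitz condition of [1], we allow delays within the windows and obtain a threshold and a gain independent of the dimension and of $N$ (Theorem 2).
3. For union graphs that merely have a spanning tree, we replace (1) by $\eta T\le1/(7(N-1))$ and show that the order $1/N$ is optimal (Corollary 1). The fixed digraph of [1] is a special case (Corollary 2).

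Unlike diffusive coupling, our protocols need a common clock and messages between neighbors.

Section 2 collects preliminary facts and Section 3 describes the networks. Section 4 contains the main results, Section 5 gives examples, and Section 6 concludes.

## 2. Basic Concepts and Preliminary Results

### 2.1 Nonnegative Matrices and Comparison

We write $|v|$ for the Euclidean norm and $\langle v\rangle$ for the vector of absolute values of the entries of $v$. Inequalities, maxima and minima of vectors and matrices are entrywise. The all-ones vector is $\mathbf 1$, and $e_1$ is the first unit vector.

If $A$ has nonnegative off-diagonal entries, then $e^{At}\ge0$ for $t\ge0$. Hence an absolutely continuous $y$ with $\dot y\le Ay+h$ almost everywhere is bounded above by the solution of $\dot y=Ay+h$ with the same initial value. We call this the *comparison principle*.

**Lemma 1.** *Let nonnegative matrices $A_\kappa$ and nonnegative vectors $B_\kappa$ converge to $A$ and $B$ as $\kappa\to\infty$, with $\rho(A)<1$. For large $\kappa$, the powers $A_\kappa^k$ decay geometrically, and $y_{k+1}\le A_\kappa y_k+\xi B_\kappa$ with $\xi\ge0$ implies*
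$$y_k\le A_\kappa^ky_0+\xi(I-A_\kappa)^{-1}B_\kappa .$$
*Moreover, $(I-A_\kappa)^{-1}B_\kappa\to(I-A)^{-1}B$.*

*Proof.* By continuity, $\rho(A_\kappa)<1$ for large $\kappa$. Iterate the inequality and sum the Neumann series. The limit follows from continuity of inversion. ∎

### 2.2 Enclosing Balls

For a finite nonempty $X\subset\mathbb R^n$, let $\operatorname{cen}X$ be the center of its smallest enclosing ball. It is a standard fact that $\operatorname{cen}X$ is a convex combination of points of $X$ on the boundary of that ball. The contraction factor $\sqrt{2/3}$ for intersecting sets is known from [13]. We need a version for sets that only nearly intersect.

**Lemma 2.** *If $|x-y|\le p$ for all $x\in X$, $y\in Y$, and $|x-y|\le z$ for at least one such pair, then*
$$|\operatorname{cen}X-\operatorname{cen}Y|\le(\sqrt6\,p+z)/3 .$$

*Proof.* Let $d$ be the distance between the centers and $r,r'$ the radii. Averaging $|x-y|^2$ with the two families of convex weights gives $d^2+r^2+r'^2\le p^2$. The triangle inequality gives $d\le r+r'+z$. By the Cauchy–Schwarz inequality, $3d\le 2d+r+r'+z\le\sqrt6\,p+z$. ∎

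## 3. Quasi-strong Connectivity of Switching Digraphs

A *contact* $(j,i,s,t)$, with $j\ne i$ and $0\le s\le t$, is a transmission sent by agent $j$ at time $s$ and received by agent $i$ at time $t$. It is *delay-free* if $s=t$. A *network* is a set of contacts of which finitely many are sent in each bounded interval.

Agent $o$ is an *ancestor* of $i$ on an interval if $o=i$, or if a chain of contacts leads from $o$ to $i$ within that interval, each sent strictly after the preceding one is received.

A fixed digraph is quasi-strongly connected, that is, it has a spanning tree, exactly when any two nodes are reachable from a common node. The next definition imposes this condition on chains in time. It corresponds to the non-split condition of [9].

**Definition 1.** Put $t_k=k\Delta$. The class $\mathcal N(\Delta)$ consists of the networks in which any two agents have a common ancestor on each *window* $[t_k,t_{k+1})$. Its delay-free members form $\mathcal N_0(\Delta)$.

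**Definition 2.** The class $\mathcal J(T)$ consists of the delay-free networks in which the edges $j\to i$ used during each *period* $[kT,(k+1)T)$ form a digraph with a spanning tree.

Ancestors and roots may change over time, and no dwell time is imposed. A uniformly jointly quasi-strongly connected switching digraph yields a member of $\mathcal J(T)$ when each edge is sampled once in every period in which it is active. The following fact is from [9], and we include the short proof.

**Lemma 3.** $\mathcal J(T)\subset\mathcal N_0((N-1)T)$.

*Proof.* Take two distinct agents and their sets of ancestors on the last $h$ periods of a window. Suppose these sets are disjoint. One of them misses the root of the preceding period, so an edge of that period enters it, and it grows when the period is added. The total size is therefore at least $h+2$ as long as the sets are disjoint. This is impossible for $h=N-1$. ∎

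## 4. Robust Consensus of Nonlinear Multi-agent Systems

As in [1], the agents obey
$$\dot x_i=f(t,x_i)+w_i(t)+\mu_i(t),\qquad x_i\in\mathbb R^n,\quad i=1,\dots,N.\tag{2}$$
Here $f$ and the disturbances $w_i$ are measurable in $t$, and $f(\cdot,0)$ is locally integrable. We use one of two assumptions.

**Assumption 1.** For a matrix $M\ge0$, $\langle f(t,x)-f(t,y)\rangle\le M\langle x-y\rangle$ and $\langle w_i(t)\rangle\le\xi\mathbf 1$.

**Assumption 2.** $|f(t,x)-f(t,y)|\le\eta|x-y|$ and $|w_i(t)|\le\xi$.

Assumption 2 is that of [1]. The two describe the same systems with different constants: Assumption 2 implies Assumption 1 with $M=\eta\mathbf 1\mathbf 1^T$, and Assumption 1 implies Assumption 2 with constants $\|M\|$ and $\sqrt n\,\xi$. They coincide for $n=1$.

At a contact $(j,i,s,t)$, agent $i$ receives the *edge state* $x_j(s)-x_i(s)$, the time stamp $s$, and a message from $j$. The sender learns nothing, and absolute states are not measured. A *protocol* is any deterministic rule by which each agent computes its locally integrable input $\mu_i$ on $[0,t]$, and its messages at time $t$, from the clock and the data it received before $t$. Rules may differ between agents, and memory and message size are unrestricted.

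We measure disagreement by
$$S(t)=\max_{i,j}\langle x_i(t)-x_j(t)\rangle\in\mathbb R^n,\qquad D(t)=\max_{i,j}|x_i(t)-x_j(t)| .$$

**Definition 3 (Robust consensus).** For given $M$, or given $\eta$, a protocol achieves robust consensus on a class of networks if there is $\ell\in\mathcal K$ such that $\limsup_{t\to\infty}D(t)\le\ell(\xi)$ for every $\xi\ge0$, all admissible $f$ and $w_i$, every network in the class, and every initial state.

Throughout, we write
$$\beta(t)=2\int_0^te^{M\tau}\mathbf 1\,d\tau .$$

### 4.1 Limits of Edge Information

We first show that the connectivity in Definition 1 cannot be dropped. An analogous fact for the linear protocol appears in [5].

**Lemma 4.** *Let $f=0$ and $\xi>0$. If a network belongs to no $\mathcal N(\Delta)$, then under every protocol some disturbances with $|w_i|\le\xi$ make $D$ unbounded.*

*Proof.* There are arbitrarily long intervals on which two agents have no common ancestor. This property passes to subintervals, so the intervals can be chosen arbitrarily late. Let $[\tau,\tau')$ be one, with agents $i$ and $j$, and fix the past. Compare zero disturbances on this interval with the disturbance $\xi e_1$ applied to all ancestors of $i$.

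Agent $i$ is influenced only by contacts sent before $\tau$, which are unchanged, and by contacts on chains ending at $i$. Both ends of a contact of the second kind are ancestors of $i$. By induction on time they are translated equally, so the contact delivers the same data. Thus $x_i(\tau')$ moves by $\xi(\tau'-\tau)e_1$. The same argument shows that $x_j(\tau')$ does not move.

In one of the two cases, $D(\tau')\ge\xi(\tau'-\tau)/2$. Repeat on later and longer intervals. ∎

The next lemma supplies our remaining lower bounds. Its graphs and its halving argument are adapted from [11]. The limiting consensus values used there need not exist here, so we work with a finite horizon and keep exact account of the disturbances.

**Lemma 5.** *Let $1\le m\le N-2$, $L=mT$, $f(t,x)=Mx$ and $\xi>0$. Fix a protocol, a coordinate $l$, an integer $K\ge1$ and $\sigma\in[0,T)$. Any delay-free evolution up to a multiple $\tau_0$ of $T$ can be continued on $[\tau_0,\tau_0+KL+T)$, with delay-free contacts and disturbances in $\{0,\pm\xi\mathbf 1\}$, so that at $t^*=\tau_0+KL+\sigma$*
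$$S_l(t^*)\ge\xi\Big[\beta(\sigma)+e^{M\sigma}\sum_{h=0}^{K-1}\Big(\frac{e^{ML}}2\Big)^h\,\frac{\beta(L)+\beta(T)}2\Big]_l .\tag{3}$$
*The contacts of each period contain a spanning tree, and a spanning star if $m=1$. If $M=\eta I$ and $l=1$, disturbances in $\{0,\pm\xi e_1\}$ suffice.*

*Proof.* Given the evolution before a time $\tau\le t^*$, let $\phi_i(\tau)$ be the $l$-th coordinate that $x_i(t^*)$ would have if agent $i$ received no contact and no disturbance from time $\tau$ on. It depends only on $x_i(\tau)$ and on the data that $i$ received before $\tau$.

We maintain an ordered pair $(a,b)$ of distinct agents and the gap $V=\phi_a-\phi_b$. At $\tau_0$, order any pair so that $V\ge0$.

*Step 1: two ways to fill a block $[\tau,\tau+L)$.* Choose distinct agents $v_1,\dots,v_m$ outside $\{a,b\}$. At each of the $m$ instants $\tau,\tau+T,\dots,\tau+L-T$, use the edges
$$a\to v_1,\qquad b\to v_1,\qquad v_1\to v_2\to\dots\to v_m ,$$
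together with edges from $a$ and $b$ to all remaining agents. Variant A adds $a\to b$ at each instant, and variant B adds $b\to a$. Both variants have the stated connectivity.

In both variants, let $w_a=\xi\mathbf 1$ and $w_b=-\xi\mathbf 1$ throughout the block. After the last of the $m$ instants, let $w_{v_m}=-\xi\mathbf 1$ in A and $w_{v_m}=\xi\mathbf 1$ in B. All other disturbances vanish.

*Step 2: agent $v_m$ receives the same data in both variants.* We show that $v_h$ receives the same data at the first $h$ instants. For $h=1$, the states and messages at time $\tau$ do not depend on the variant.

Suppose the claim holds for some $h<m$. Then the state and messages of $v_h$ agree in both variants up to and including instant $h+1$. Agent $v_{h+1}$ hears only $v_h$ and is undisturbed until then. Its state and data therefore agree at each of the first $h+1$ instants in turn.

*Step 3: one variant keeps half of the gap.* Put
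$$\alpha=\xi\big[e^{M(t^*-\tau-L)}\beta(L)\big]_l,\qquad \alpha'=\xi\big[e^{M(t^*-\tau-L)}\beta(T)\big]_l .$$
In A, agent $a$ receives nothing, so its input is the one used to define $\phi_a(\tau)$. By linearity of $f$, $\phi_a(\tau+L)=\phi_a(\tau)+\alpha/2$. In B, similarly, $\phi_b(\tau+L)=\phi_b(\tau)-\alpha/2$.

By Step 2, there is a number $\bar\phi$ such that $\phi_{v_m}(\tau+L)$ equals $\bar\phi-\alpha'/2$ in A and $\bar\phi+\alpha'/2$ in B. Take the new pair to be $(a,v_m)$ in A and $(v_m,b)$ in B. The two new gaps add up to $V+\alpha+\alpha'$, so one variant gives
$$V_{\rm new}\ge\tfrac12V+\tfrac12(\alpha+\alpha').\tag{4}$$

*Step 4: the last period.* Choose such a variant in $K$ consecutive blocks. Then allow no contact before $t^*$, and apply $\xi\mathbf 1$ and $-\xi\mathbf 1$ to the current $a$ and $b$. The $l$-th coordinate of $x_a(t^*)-x_b(t^*)$ is $V+\xi\beta(\sigma)_l$, and iterating (4) gives (3). A spanning star at time $t^*$ completes the period. ∎

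**Remark 1.** Simultaneous contacts are not essential. The edges of each instant can be used one at a time in a short burst, with the path edges first, starting from $v_m$ backwards, and the edge between $a$ and $b$ last. Step 2 remains valid, and the loss in (3) tends to zero with the length of the burst.

### 4.2 Main Results

#### 4.2.1 Matrix Lipschitz Bound

Each agent stores $q_i,r_i\in\mathbb R^n$, initially zero. They describe a box with center $x_i+q_i$ and half-widths $r_i$. For a gain $\kappa>0$, the protocol has three rules.

- Between events,
$$\mu_i=\kappa q_i,\qquad\dot q_i=-\kappa q_i,\qquad\dot r_i=Mr_i.\tag{5}$$
- At each $t_k$, before any contact at that time, $r_i$ is reset to $0$.
- Each sender $j$ transmits $(q_j,r_j)$. Let $J_i$ consist of $i$ and the agents it hears at the current instant. From the values before this instant's updates, agent $i$ computes
$$u_i^+=\max_{j\in J_i}(x_j-x_i+q_j+r_j),\qquad u_i^-=\min_{j\in J_i}(x_j-x_i+q_j-r_j),\tag{6}$$
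and sets $q_i=(u_i^++u_i^-)/2$ and $r_i=(u_i^+-u_i^-)/2$.

Rule (6) is the amortized midpoint rule of [10] in relative coordinates. The equation for $r_i$ is the growth bound familiar from reachability analysis [14]. The agent moves toward the center of its box at once, without waiting for the end of the window, so that the unknown vector field carries the box along.

Put $\Phi=e^{M\Delta}$ and
$$g^*=\beta(\Delta)+\Phi\sum_{h=0}^\infty(\Phi/2)^h\beta(\Delta)\in(0,\infty]^n,\tag{7}$$
where $\Phi$ is applied term by term.

**Theorem 1.** *Let $N\ge3$, and consider (2) under Assumption 1. Robust consensus on $\mathcal N_0(\Delta)$ is achievable if and only if $\rho(M)\Delta<\ln2$. More precisely:*

*(a) If $\rho(M)\Delta<\ln2$, then $g^*=(2I+\Phi)(2I-\Phi)^{-1}\beta(\Delta)$. For every $\varepsilon>0$ there are $\kappa,C,\lambda>0$, depending only on $M,\Delta,N,\varepsilon$, such that protocol (5)–(6) gives*
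$$S(t)\le Ce^{-\lambda t}D(0)\mathbf 1+\xi(g^*+\varepsilon\mathbf 1),\qquad|\mu_i(t)|\le C\big(e^{-\lambda t}D(0)+\xi\big)$$
*for all $t\ge0$, on every network in $\mathcal N_0(\Delta)$.*

*(b) Let $f(t,x)=Mx$. For every protocol, initial state, $\xi>0$ and coordinate $l$, there are a network in $\mathcal N_0(\Delta)$ and admissible disturbances with*
$$\limsup_{t\to\infty}S_l(t)\ge\xi g_l^*.$$
*If $\rho(M)\Delta\ge\ln2$, then $g_l^*=\infty$ for some $l$.*

*Proof.* By the Perron–Frobenius theorem, $\rho(\Phi)=e^{\rho(M)\Delta}$, and this eigenvalue has a nonnegative left eigenvector. Since $\beta(\Delta)$ has positive entries, all entries of (7) are finite exactly when $\rho(\Phi)<2$. Summing the series then gives the formula in (a).

For (b), apply Lemma 5 with $m=1$ and $T=\Delta$ repeatedly, letting $K\to\infty$ and $\sigma\to\Delta$. The resulting network lies in $\mathcal N_0(\Delta)$, and the right side of (3) tends to $\xi g_l^*$.

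We prove the estimates in (a) in four steps. Write
$$c_i=x_i+q_i,\qquad c_i^\pm=c_i\pm r_i,\qquad Q=\sum_i\langle q_i\rangle .$$
Let $d_k$ and $Q_k$ be the values of $\max_{i,j}\langle c_i-c_j\rangle$ and $Q$ at $t_k$, before the contacts at that time. Thus $d_0=S(0)$ and $Q_0=0$.

*Step 1: the span and the gap of two boxes.* Define
$$U_{ij}=\langle c_i-c_j\rangle+r_i+r_j=\max\{c_i^+-c_j^-,\;c_j^+-c_i^-\},$$
$$G_{ij}=\langle c_i-c_j\rangle-r_i-r_j=\max\{c_i^--c_j^+,\;c_j^--c_i^+\}.$$
Between events, $\dot c_i=f(t,x_i)+w_i$ and $\langle x_i-x_j\rangle\le\langle c_i-c_j\rangle+Q$. Because $\dot r_i=Mr_i$, both $Y=U_{ij}$ and $Y=G_{ij}$ satisfy, almost everywhere,
$$\dot Y\le MY+MQ+2\xi\mathbf 1.\tag{8}$$

Fix a window, and let $z$ solve $\dot z=Mz+MQ+2\xi\mathbf 1$ with $z(t_k)=0$. We claim that on this window
$$U_{ij}(t)\le e^{M(t-t_k)}d_k+z(t)\quad\text{for all }i,j,\tag{9}$$
$$G_{ij}(t)\le z(t)\quad\text{if $i,j$ have a common ancestor on }[t_k,t].\tag{10}$$
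Both hold just after the reset, when (10) concerns only $i=j$. Between contacts they persist by (8) and the comparison principle.

At a contact instant, (6) replaces $c_i^+$ by $\max_{a\in J_i}c_a^+$ and $c_i^-$ by $\min_{a\in J_i}c_a^-$. Each entry of a new difference $c_i^+-c_j^-$ equals that entry of some old difference $c_a^+-c_b^-$. Hence (9) persists.

If $i$ and $j$ have a common ancestor after the instant, then some $a\in J_i$ and $b\in J_j$ had one before it. The new boxes of $i$ and $j$ contain the old boxes of $a$ and $b$. So the new $G_{ij}$ is at most the old $G_{ab}$, and (10) persists.

Put $z_k=z(t_{k+1})$ and $p_k=\Phi d_k+z_k$. The right side of (9) is nondecreasing, so $U_{ij}\le p_k$ throughout the window. At the end of the window, (10) applies to every pair. Since $2\langle c_i-c_j\rangle=U_{ij}+G_{ij}$, we obtain
$$d_{k+1}\le\tfrac12\Phi d_k+z_k.\tag{11}$$

*Step 2: the distance between states and centers.* A new box contains the old one, so each entry of $q_i$ jumps in absolute value by at most the jump of that entry of $r_i$. Within the window, $r_i$ is nondecreasing from $0$, and $2r_i=U_{ii}\le p_k$. The upward jumps of $Q$ therefore total at most $Np_k/2$. Between jumps, $\dot Q=-\kappa Q$. Consequently,
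$$Q(t)\le e^{-\kappa(t-t_k)}Q_k+\tfrac N2p_k,\qquad\int_{t_k}^{t_{k+1}}Q\,dt\le\kappa^{-1}\big(Q_k+\tfrac N2p_k\big).\tag{12}$$

*Step 3: a small-gain argument.* Since $e^{M\tau}\le\Phi$ for $0\le\tau\le\Delta$, variation of constants and (12) give
$$z_k\le\xi\beta(\Delta)+\kappa^{-1}\Phi M\big(Q_k+\tfrac N2\Phi d_k+\tfrac N2z_k\big).$$
For large $\kappa$, the matrix $R_\kappa=(I-\frac N{2\kappa}\Phi M)^{-1}$ is nonnegative, and $R_\kappa\to I$. Let $y_k$ stack $d_k$ and $Q_k$. Then
$$z_k\le\xi R_\kappa\beta(\Delta)+H_\kappa y_k,\qquad H_\kappa=\kappa^{-1}R_\kappa\Phi M\begin{pmatrix}\frac N2\Phi&I\end{pmatrix}\to0.\tag{13}$$
Together with (11) and (12), this yields
$$y_{k+1}\le\begin{pmatrix}\frac12\Phi&0\\ \frac N2\Phi&e^{-\kappa\Delta}I\end{pmatrix}y_k+\begin{pmatrix}I\\ \frac N2I\end{pmatrix}\big(H_\kappa y_k+\xi R_\kappa\beta(\Delta)\big).$$

As $\kappa\to\infty$, the total matrix multiplying $y_k$ tends to a block triangular matrix of spectral radius $\rho(\Phi)/2<1$. Lemma 1 applies, and the coefficient of $\xi$ in the resulting bound on $d_k$ tends to $(I-\Phi/2)^{-1}\beta(\Delta)$. By (13) and (7), for each large $\kappa$ there are $C_1$ and $\theta\in(0,1)$ with
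$$p_k\le C_1\theta^kD(0)\mathbf 1+\xi g_\kappa,\qquad\text{where }g_\kappa\to g^*\text{ as }\kappa\to\infty.\tag{14}$$

*Step 4: the physical states.* We have $\mu_i=\kappa(c_i-x_i)$ and $\langle c_i-c_j\rangle\le p_k$ on the $k$-th window. Hence $Y=\langle x_i-x_j\rangle$ satisfies
$$\dot Y\le(M-\kappa I)Y+\kappa p_k+2\xi\mathbf 1 .$$
For $\kappa>\rho(M)$, the comparison principle and (14) give
$$S(t)\le Ce^{-\lambda t}D(0)\mathbf 1+\xi(\kappa I-M)^{-1}(\kappa g_\kappa+2\cdot\mathbf 1).$$
The coefficient of $\xi$ tends to $g^*$, so it is at most $g^*+\varepsilon\mathbf 1$ for large $\kappa$. The input bound follows from $\langle\mu_i\rangle\le\kappa Q$, (12), and the bounds on $y_k$ and $p_k$. ∎

**Remark 2.** Part (b) concerns a single linear vector field, which the protocol may know. Thus the whole nonlinear class has the same threshold and optimal gain as this one member. The impossibility is a worst-case statement over networks whose root changes. It does not apply to every individual network or every $f$.

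#### 4.2.2 Euclidean Lipschitz Bound and Delays

Under Assumption 2, Theorem 1 with $M=\eta\mathbf 1\mathbf 1^T$ requires $n\eta\Delta<\ln2$. The next protocol removes the factor $n$ and admits delays. Each agent stores a vector $q_i$ and a finite set $P_i\subset\mathbb R^n$, initially $0$ and $\{0\}$.

- Within each window, $\mu_i=\kappa q_i$ and $\dot q_i=-\kappa q_i$.
- At each $t_k$, before any contact, the agent adds $\operatorname{cen}P_i$ to $q_i$ and resets $P_i$ to $\{0\}$.
- At a contact $(j,i,s,t)$ with $s$ and $t$ in the same window, the message is $(q_j(s),P_j(s))$, taken before any reception at time $s$. Agent $i$ updates
$$P_i\leftarrow P_i\cup\big(P_j(s)+x_j(s)-x_i(s)+q_j(s)-q_i(s)\big).\tag{15}$$
Other contacts are ignored.

**Theorem 2.** *Consider (2) under Assumption 2, with any $N$ and $n$. Put $E=e^{\eta\Delta}$ and $\beta_0=2\int_0^\Delta e^{\eta\tau}d\tau$. Suppose that $E<4/(1+\sqrt6)$, which holds if $\eta\Delta\le1/7$, and let*
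$$g=\frac{4\beta_0}{4-(1+\sqrt6)E}.$$
*For every $\varepsilon>0$ there are $\kappa,C,\lambda>0$, depending only on $\eta,\Delta,\varepsilon$, such that on every network in $\mathcal N(\Delta)$ the protocol above gives*
$$D(t)\le Ce^{-\lambda t}D(0)+(g+\varepsilon)\xi,\qquad|\mu_i(t)|\le C\big(e^{-\lambda t}D(0)+\xi\big).$$
*Conversely, if $N\ge3$ and $\eta\Delta\ge\ln2$, no protocol achieves robust consensus on $\mathcal N(\Delta)$.*

*Proof.* The converse follows as in Theorem 1(b), using $M=\eta I$ and disturbances in $\{0,\pm\xi e_1\}$.

For the estimates, put $c_i=x_i+q_i$. Within a window, $c_i$ is absolutely continuous and $\dot c_i=f(t,x_i)+w_i$. Let $d_k=\max_{i,j}|c_i-c_j|$ and $Q_k=\max_i|q_i|$, evaluated just after the update at $t_k$. Define
$$z(t)=\int_{t_k}^t\max_{i,j}|\dot c_i-\dot c_j|\,d\tau,\qquad z_k=z(t_{k+1}),\qquad p_k=d_k+z_k .$$

*Step 1: drift of the stored points.* Every point of $X_i(t)=c_i(t)+P_i(t)$ has the form
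$$c_o(t_k)+\int_{t_k}^t\dot c_{\pi(\tau)}(\tau)\,d\tau\tag{16}$$
for some agent $o$ and some piecewise constant index $\pi$. This is clear for $c_i(t)$ itself. A point added by (15) from $u\in P_j(s)$ equals $c_j(s)+u+\int_s^{t'}\dot c_i\,d\tau$ at every later time $t'$ in the window. It therefore has the form (16) with the same $o$ as $c_j(s)+u$. The same induction shows that every ancestor of $i$ occurs as $o$ for some point of $X_i$.

At the end of the window, any two points of the form (16) are within $p_k$ of each other. Two points with the same $o$ are within $z_k$. The new centers are $\operatorname{cen}X_i$, so Lemma 2 gives the first inequality below:
$$d_{k+1}\le\tfrac{\sqrt6}3d_k+\tfrac{1+\sqrt6}3z_k,\qquad Q_{k+1}\le e^{-\kappa\Delta}Q_k+p_k.\tag{17}$$
The second holds because $0\in P_i$ and $\operatorname{cen}P_i$ lies in the convex hull of $P_i$.

*Step 2: size of the drift.* On the window, $|c_i-c_j|\le d_k+z$. Assumption 2 therefore gives
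$$\dot z\le\eta\big(d_k+z+2Q_ke^{-\kappa(t-t_k)}\big)+2\xi ,$$
and hence
$$z_k\le(E-1)d_k+\xi\beta_0+2\eta EQ_k/\kappa.\tag{18}$$

*Step 3: conclusion.* Substituting (18) into (17) gives a nonnegative recursion for $(d_k,Q_k)$. As $\kappa\to\infty$, its matrix tends to
$$\begin{pmatrix}\theta&0\\E&0\end{pmatrix},\qquad\theta=\frac{(1+\sqrt6)E-1}3<1 .$$
By Lemma 1, $p_k$ and $Q_k$ are each bounded by a geometrically decaying multiple of $D(0)$ plus a multiple of $\xi$. For $p_k$, the coefficient of $\xi$ tends to
$$E\,\frac{(1+\sqrt6)\beta_0}{3(1-\theta)}+\beta_0=g .$$
Finally, $Y=|x_i-x_j|$ satisfies $\dot Y\le(\eta-\kappa)Y+\kappa p_k+2\xi$, and $|\mu_i|\le\kappa Q_k$. The estimates follow as in Step 4 of Theorem 1. None of these inequalities involves $N$ or $n$. ∎

**Remark 3.** If the agents have distinct labels, each may keep only the first point it obtains for each origin $o$. The proof is unchanged, and $P_i$ then has at most $N$ points.

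#### 4.2.3 Jointly Connected and Fixed Digraphs

**Corollary 1.** *Let $N\ge3$, and consider the class $\mathcal J(T)$.*

*(a) Under Assumption 1, robust consensus is achievable if $\rho(M)T<\frac{\ln2}{N-1}$ and impossible if $\rho(M)T\ge\frac{\ln2}{N-2}$.*

*(b) Under Assumption 2, in every dimension, it is achievable if $\eta T\le\frac1{7(N-1)}$ and impossible if $\eta T\ge\frac{\ln2}{N-2}$.*

*(c) Under Assumption 2 with $\eta T\le\frac1{10(N-1)}$, the protocol of Theorem 2 achieves $\limsup D\le45(N-1)T\xi$. Every protocol has worst-case error at least $2(N-2)T\xi$.*

*Proof.* The positive statements follow from Lemma 3 and Theorems 1 and 2 with $\Delta=(N-1)T$. For (c), note that $g/\Delta$ increases with $\eta\Delta$ and is less than $44.9$ at $\eta\Delta=1/10$.

For the lower bounds, apply Lemma 5 repeatedly with $m=N-2$, $\sigma=0$ and $K\to\infty$. Under Assumption 2, take $M=\eta I$. The series in (3) diverges in some coordinate when $\rho(M)L\ge\ln2$. In all cases its sum is at least $\beta(L)\ge2L\mathbf 1$. ∎

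These counterexamples have contacts only at multiples of $T$. Their union graph therefore has a spanning tree over every interval $[t,t+T)$, as in the usual definition of uniform joint connectivity.

**Corollary 2.** *Let Assumption 2 hold with any $\eta$, and let the digraph be fixed and quasi-strongly connected, as in [1]. Sample its edges with any period $T$ satisfying $10(N-1)\eta T\le1$. Then the protocol of Theorem 2 achieves robust consensus with $\ell(\xi)=45(N-1)T\xi$. It uses only data from in-neighbors and needs no knowledge of $f$, $\xi$ or the graph. The same holds if the digraph switches arbitrarily among quasi-strongly connected digraphs.*

*Proof.* The sampled network lies in $\mathcal J(T)$, so the upper bound in Corollary 1(c) applies. Its proof is also valid for $N=2$. ∎

## 5. Examples

The numbers below are evaluations of the theorems, and no simulation is involved.

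### 5.1 Case 1: Scalar Agents

For $n=1$ and $N\ge3$, Theorem 1 is exact under the Lipschitz assumption of [1]. On $\mathcal N_0(\Delta)$, the optimal gain is
$$g^*=\frac{2(e^{\eta\Delta}-1)}{\eta}\cdot\frac{2+e^{\eta\Delta}}{2-e^{\eta\Delta}},\qquad 0<\eta\Delta<\ln2 .$$
For single integrators it equals $6\Delta$. For $\eta=1$ it is about $0.73$, $13.5$ and $1263$ at $\Delta=0.1$, $0.5$ and $0.69$, respectively. At $\Delta=\ln2$, arbitrarily small disturbances can make the disagreement unbounded under any protocol.

### 5.2 Case 2: Chua's Circuit

The six agents in [1] have
$$f(x)=\big(10(-x_1+x_2-h(x_1)),\;x_1-x_2+x_3,\;-18x_2\big)^T,$$
where $h$ is continuous and piecewise linear with slopes $-4/3$ and $-3/4$. Assumption 1 holds with
$$M=\begin{pmatrix}10/3&10&0\\1&1&1\\0&18&0\end{pmatrix}.$$
The positive vector $v=(3,1,2.69)^T$ satisfies $Mv\le6.7v$, so $\rho(M)\le6.7$.

Theorem 1 thus applies for $\Delta\le0.1$. By Lemma 3, six circuits reach robust consensus on every network in $\mathcal J(0.02)$. For comparison, the second column of the Jacobian shows that $\eta>20$, so condition (1) would require $T<10^{-7}$, as well as strongly connected union graphs.

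## 6. Conclusions

For at least three agents with a Lipschitz matrix $M$, on delay-free networks with common ancestors in each window of length $\Delta$, robust consensus from edge states is achievable exactly when $\rho(M)\Delta<\ln2$. The infimum of the achievable gains is (7). A second protocol handles Euclidean Lipschitz bounds and delays within the windows, losing less than a factor five in the threshold. Under joint quasi-strong connectivity, the critical value of $\rho(M)$ is $(1+O(1/N))\ln2/(NT)$.

We have not determined the exact threshold for Euclidean bounds in dimension $n\ge2$ or for delayed links. The gap between $N-1$ and $N-2$ in Corollary 1, which also appears in [11], is not closed here. Whether the same thresholds can be reached without a common clock is a further question.
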